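\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{A Vector Fuk--Nagaev Inequality for Self-Normalized Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We remove both boundedness assumptions from the vector Bernstein inequality of \citet{ziemann}. For square-integrable noise and arbitrary predictable covariates, the log-determinant bound of \citet{ay} holds with the true variance and unchanged constants, up to an additive remainder that vanishes under Lindeberg's condition. Under a $p$-th moment assumption the remainder has the optimal order. We also show that the squared norm stays below the variance times the log-determinant plus a finite constant. For bounded noise we find the best constants in this statement, and for i.i.d.\ noise we show that a fourth moment is necessary and sufficient.
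\end{abstract}

\section{Tail Bounds with the True Variance}

Confidence sets for least squares with adaptively chosen covariates are built from tail bounds on a self-normalized martingale. When no single observation is influential, one expects such bounds to involve the noise only through its variance. \citet{ziemann} confirmed this for bounded noise and bounded covariates. This note shows that neither needs to be bounded, and determines the price of influential observations.

Let $(\mathcal F_k)_{k\ge0}$ be a filtration and write $\E_k=\E[\,\cdot\mid\mathcal F_k]$. The covariates $X_k\in\R^d$ are predictable, and we call their sequence a \emph{design}. The noise $W_k\in\R$ is adapted, and our only standing assumption is that, for some $\sigma>0$,
\begin{equation}\label{eq:standing}
\E_{k-1}W_k=0,\qquad \E_{k-1}W_k^2\le\sigma^2 .
\end{equation}
Fix $\Gamma\succ0$. Put $S_t=\sum_{k\le t}W_kX_k$, $V_t=\sum_{k\le t}X_kX_k^\T$, $A_t=V_t+\Gamma$ and
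\[
R_t\triangleq\|S_t\|^2_{A_t^{-1}}=S_t^\T A_t^{-1}S_t,\qquad
L_t\triangleq\log\frac{\det A_t}{\det\Gamma},\qquad
\ell_k\triangleq X_k^\T A_k^{-1}X_k\in[0,1).
\]
We call $\ell_k$ the \emph{leverage} of the $k$-th observation. For conditionally sub-Gaussian noise with proxy $\sigma^2_{\mathrm{subG}}$, the method of mixtures \citep{pena,ay} gives, with probability at least $1-\delta$ and for all $t$,
\begin{equation}\label{eq:ay}
R_t\le\sigma^2_{\mathrm{subG}}\,[L_t+2\log(1/\delta)].
\end{equation}
\citet{ziemann} assumes $|W_k|\le B$ and $X_kX_k^\T\preceq B_X^2$. He also requires a burn-in $V_\tau+\Gamma\gtrsim V\gtrsim\e^{-1}dB^2B_X^2$, where $V$ is a fixed matrix, $\tau$ is a stopping time and $\Gamma$ may be singular. His conclusion is
\begin{equation}\label{eq:ziemann}
R_\tau\le\frac{(1+\alpha)^2}{(1+2\alpha)(1-\e)}\,\sigma^2\left[\log\frac{\det(V_\tau+\Gamma)}{\det V}+2\log(1/\delta)\right],
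\end{equation}
with a random $\alpha\ge0$ that vanishes once the least squares error is small.

Dimension-free bounds for bounded noise were then found by \citet{akhavan} and \citet{metelli}. The sharpest result we know of is the Bennett inequality of \citet{janz}. If the conditional variances equal $\sigma^2$ and $\|W_kX_k\|_{\Gamma^{-1}}\le b$, its Bernstein form reads
\begin{equation}\label{eq:janz}
\sqrt{R_t}\le\sigma\sqrt{L_t+2\log(1/\delta)}+\tfrac b6\,[L_t+2\log(1/\delta)].
\end{equation}
This still needs bounded increments. \citet{mgr} allow sub-exponential noise, but their radius involves the product of a bound on $\sum_k\ell_k$ with $\log(1/\delta)$, rather than the sum. The sub-$\psi$ bounds of \citet{whitehouse} and \citet{chugg} reach some heavy-tailed laws, but only by putting the observed squared increments into the normalizer. For $R_t$ itself under a moment of order $p>2$, the classical result is the asymptotic estimate of \citet{laiwei}.

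Mixture and PAC-Bayesian proofs start from an exponential supermartingale in each direction, and \eqref{eq:standing} provides none with normalizer $V_t$. We start instead from the one-step recursion for $R_t$. This goes back to \citet{laiwei}, and was combined with Freedman-type bounds by \citet{dani}, \citet{zhao} and \citet{metelli}. Our new ingredient is a potential function that is exponential far below the boundary and polynomial near it. The exponential part keeps the constants of \eqref{eq:ay}, and the polynomial part absorbs large jumps. The resulting bound has the form of the inequality of \citet{fuk}, whose martingale versions without self-normalization were sharpened by \citet{rio} and \citet{mollenhauer}.

We next state and discuss the results. Section~\ref{sec:main} introduces two scalar line-crossing bounds and proves the theorems. Section~\ref{sec:aux} proves the lemmas.

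\subsection{The Results}

The main theorem assumes nothing beyond \eqref{eq:standing}.

\begin{theorem}\label{thm:main}
Fix $\delta\in(0,1)$, $p\ge2$, a possibly infinite stopping time $\tau$, and a positive, nondecreasing, predictable sequence $(x_t)_{t\ge1}$. Outside an event of probability at most
\begin{equation}\label{eq:prob}
\delta+2\,\E\sum_{k\le\tau}\min\left\{1,\left(\frac{\sqrt{\ell_k}\,|W_k|}{x_k}\right)^{p}\right\},
\end{equation}
we have for all finite $1\le t\le\tau$:
\begin{equation}\label{eq:main}
\|S_t\|_{(V_t+\Gamma)^{-1}}\le\sigma\sqrt{\log\frac{\det(V_t+\Gamma)}{\det\Gamma}+2\log(1/\delta)}\;+\;(p+2)\,x_t .
\end{equation}
\end{theorem}

For example, the constant choice $x_t=\big(\frac2{\delta'}\E\sum_{k\le\tau}\ell_k^{p/2}|W_k|^p\big)^{1/p}$ gives failure probability at most $\delta+\delta'$. A growing $x_t$ gives a remainder that depends on neither the horizon nor the dimension.

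\begin{corollary}\label{cor:moment}
Suppose that $\E_{k-1}|W_k|^p\le\sigma^2B^{p-2}$ for some $p>2$ and $B>0$. Fix $\e,h\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-2\delta$, for all $t$ such that $\max_{k\le t}\ell_k\le h$:
\begin{equation}\label{eq:cor}
\sqrt{R_t}\le(1+\e)\,\sigma\sqrt{L_t+2\log(1/\delta)}+(p+2)B\sqrt h\left(\frac{4(p+2)^2}{(p-2)\,\e^2\delta}\right)^{\frac1{p-2}} .
\end{equation}
For $h=1$ this covers all designs and all $t$.
\end{corollary}

\paragraph{Remarks on Theorem~\ref{thm:main}:}
\begin{enumerate}[leftmargin=1.5em]
\item The first term of \eqref{eq:main} is the boundary that Brownian motion crosses with probability exactly $\delta$ \citep{robbins,pena}. The remainder vanishes under Lindeberg's condition. Indeed, with $z_k=\sqrt{\ell_k}|W_k|$, $p=3$ and constant $x$, the expectation in \eqref{eq:prob} is at most
$x^{-2}\,\E\sum_{k\le\tau}z_k^2\one\{z_k>\eta\}+\eta x^{-3}\sigma^2\,\E L_\tau$ for every $\eta>0$.

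\item To recover the form \eqref{eq:ziemann}, let $V\succ0$ and $\Gamma_0\succeq0$. Suppose $X_kX_k^\T\preceq hV$, with $h$ so small that the last term of \eqref{eq:cor} is at most $\e\sigma\sqrt{2\log(1/\delta)}$. Apply the corollary with $\Gamma=2V$. Whenever $V_t+\Gamma_0\succeq2V/\e$ we have $V_t+2V\preceq(1+\e)(V_t+\Gamma_0)$, and hence
\[
\|S_t\|^2_{(V_t+\Gamma_0)^{-1}}\le(1+\e)(1+2\e)^2\sigma^2\left[\log\frac{\det(V_t+\Gamma_0)}{\det V}+2\log(1/\delta)\right].
\]
This needs only $p>2$ moments, and there is no $\alpha$. The burn-in depends on $\delta$ instead of $d$, so \eqref{eq:ziemann} is not literally a special case.

\item If $|W_k|\le B$, the choice $p=8+\log\frac1{\e^2\delta}$ bounds the last term of \eqref{eq:cor} by $3B\sqrt h\,(10+\log\frac1{\e^2\delta})$. For bounded increments this improves on \eqref{eq:janz} when $L_t$ is large, while \eqref{eq:janz} has the better constants when $L_t$ is small.

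\item\label{rem:general} The product form of the increments is not needed. Let $S_t=\sum_{k\le t}\Delta_k$ and $V_t=\sum_{k\le t}\Sigma_k$, where $\E_{k-1}\Delta_k=0$, $\E_{k-1}\Delta_k\Delta_k^\T\preceq\sigma^2\Sigma_k$ and $\Sigma_k$ is predictable. Then Theorem~\ref{thm:main} holds with $\|\Delta_k\|_{A_k^{-1}}$ in place of $\sqrt{\ell_k}|W_k|$, and we prove it in this form. This covers vector noise and normalization by the predictable covariance. The proof is the same in a separable Hilbert space, with $\Gamma=\rho I$, trace-class $\Sigma_k$ and Fredholm determinants.
\end{enumerate}

Squaring \eqref{eq:janz} or \eqref{eq:cor} leaves an excess over $\sigma^2L_t$ that grows with $L_t$, and \eqref{eq:ziemann} loses a factor $1/(1-\e)$. For lighter tails this loss can be removed, again for every design.

\begin{theorem}\label{thm:exact}
Fix $\delta\in(0,1)$. Each of the following holds for all $t$ with probability at least $1-\delta$.
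\begin{enumerate}[label=(\alph*)]
\item If $|W_k|\le B$ for all $k$, where $B\ge\sigma$, then
\begin{equation}\label{eq:exact}
R_t\le\sigma^2L_t+\Big(B^2+\frac{\sigma^4}{B^2}\Big)\log(1/\delta).
\end{equation}
\item If $\E_{k-1}W_k^4\le\mu_4$ for all $k$, then $R_t\le\sigma^2L_t+(2\mu_4/\sigma^2+4\sigma^2)/\delta$.
\end{enumerate}
\end{theorem}

At $\sigma=B$, the bound \eqref{eq:exact} is \eqref{eq:ay} with Hoeffding's proxy $B^2$. For $\sigma<B$ both of its coefficients are smaller, and no burn-in is required. Our last result shows in what sense these bounds are optimal.

\begin{theorem}\label{thm:lower}
In (b)--(d), let $d\ge2$ and $h\in(0,1/2]$.
\begin{enumerate}[label=(\alph*)]
\item For every integer $p\ge2$, Theorem~\ref{thm:main} is false with $p/700$ in place of $p+2$.
\item Fix $p>2$, $K\ge1$ and $B>0$. For all small enough $\delta$ there are i.i.d.\ noise as in Corollary~\ref{cor:moment}, a design with $\ell_k\equiv h$, and a time $n$ such that, with probability at least $\delta$,
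\[
\sqrt{R_n}\ge K\sigma\sqrt{L_n}+\tfrac12B\sqrt h\,(32K^2\delta)^{-1/(p-2)} .
\]
\item Let the $W_k$ be i.i.d.\ and centered with values $B$ and $-\sigma^2/B$, where $B\ge\sigma$. Suppose that $a,b,c>0$ satisfy $\PP(\exists t:R_t>aL_t+b\log(1/\delta)+c)\le\delta$ for all $\delta\in(0,1)$ and all designs with $\ell_k\le h$. Then $a\ge\sigma^2$. If $a=\sigma^2$, then $b\ge B^2+\sigma^4/B^2$.
\item Let the $W_k$ be i.i.d.\ and centered with variance $\sigma^2$ and $\E W_1^4=\infty$. Then some design with $\ell_k\le h$ has $\sup_t(R_t-\sigma^2L_t)=\infty$ almost surely.
\end{enumerate}
\end{theorem}

By (b), the last term of \eqref{eq:cor} has the right order in $B$, $h$ and $\delta$. By (d) and Theorem~\ref{thm:exact}(b), for i.i.d.\ noise and $d\ge2$, the process $R_t-\sigma^2L_t$ is almost surely bounded above for every design if and only if $\E W_1^4<\infty$.

\section{Line-Crossing Bounds}\label{sec:main}

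Theorem~\ref{thm:main} rests on two scalar inequalities, proved in Section~\ref{sec:aux}. We write $y^\pm=\max\{\pm y,0\}$. Conditional moments need only be finite almost surely.

\begin{lemma}[Linear term]\label{lem:linear}
Let $(\xi_k)$ be adapted, with $\E_{k-1}\xi_k=0$ and $\E_{k-1}\xi_k^2\le v_k$ for finite predictable $v_k$. Let $(\kappa_k)$ be positive, nondecreasing and predictable. For all $u,p>0$:
\[
\PP\Big(\exists t\ge1:\sum_{k\le t}\Big(\xi_k-\frac{v_k}2\Big)\ge u+\kappa_t\Big)\le e^{-u}+\E\sum_{k\ge1}\min\Big\{1,\Big(\frac{(1+p/3)\,\xi_k^+}{\kappa_k}\Big)^p\Big\}.
\]
\end{lemma}

\begin{lemma}[Quadratic term]\label{lem:quadratic}
Let $\zeta_k\ge0$ be adapted, with $\E_{k-1}\zeta_k\le a_k$ for finite predictable $a_k$, and put $\Lambda_t=\sum_{k\le t}a_k$. Let $(x_k)$ be positive, nondecreasing and predictable. For all $q>0$:
\[
\PP\Big(\exists t\ge1:\sum_{k\le t}\zeta_k\ge\Lambda_t+2x_t\sqrt{q\Lambda_t}+\Big(1+\frac q2\Big)x_t^2\Big)\le\E\sum_{k\ge1}\min\Big\{1,\Big(\frac{\zeta_k}{x_k^2}\Big)^q\Big\}.
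\]
\end{lemma}

To see where the two terms come from, set $m_k\triangleq X_k^\T A_{k-1}^{-1}S_{k-1}$. The Sherman--Morrison formula and the matrix determinant lemma give
\begin{equation}\label{eq:recursion}
\begin{aligned}
R_k-R_{k-1}&=\ell_kW_k^2+2(1-\ell_k)m_kW_k-(1-\ell_k)m_k^2,\\
L_k-L_{k-1}&=-\log(1-\ell_k).
\end{aligned}
\end{equation}
In particular $\sum_{k\le t}\ell_k\le L_t$ and $R_t\le\sum_{k\le t}W_k^2$. Since $X_k^\T A_{k-1}^{-1}X_k=\ell_k/(1-\ell_k)$, the Cauchy--Schwarz inequality also gives
\begin{equation}\label{eq:feasible}
(1-\ell_k)m_k^2\le\ell_kR_{k-1}.
\end{equation}

\subsection{Warm-up: Light Tails and the Proof of Theorem~\ref{thm:exact}}

The log-determinant grows by at least $\ell_k+\ell_k^2/2$ per step. The first summand pays for the mean of $\ell_kW_k^2$. For light tails, the second pays for its fluctuations.

\emph{Part (b).} Put
\[
D_k=\ell_k(W_k^2-\E_{k-1}W_k^2)+2(1-\ell_k)m_kW_k,\qquad g_k=\tfrac12\sigma^2\ell_k^2+(1-\ell_k)m_k^2 .
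\]
The $D_k$ are martingale differences, square-integrable by \eqref{eq:feasible}. By \eqref{eq:recursion}, $R_t-\sigma^2L_t\le\sum_{k\le t}(D_k-g_k)$. With $K=2\mu_4/\sigma^2+4\sigma^2$, the Minkowski and Cauchy--Schwarz inequalities give
\[
\E_{k-1}D_k^2\le\big(\ell_k\sqrt{\mu_4}+2(1-\ell_k)|m_k|\sigma\big)^2\le Kg_k .
\]
The inequality of \citet{dubins} states that, for square-integrable martingale differences and $a,y>0$,
\[
\PP\Big(\exists t:\sum_{k\le t}(D_k-a\,\E_{k-1}D_k^2)\ge y\Big)\le\frac1{1+ay}.
\]
Take $a=1/K$ and $y=K/\delta$.

\emph{Part (a).} Rescale so that $B=1$, and put $s=\sigma^2$ and $\eta=1/(1+s^2)$. If $\ell_k=0$, then $X_k=0$ and step $k$ changes nothing. Otherwise write $\ell=\ell_k$ and $c=(1-\ell)m_k/\ell$. Then \eqref{eq:recursion} becomes
\[
R_k-R_{k-1}=\ell(W_k+c)^2-\frac{c^2\ell}{1-\ell}.
\]
Lemma~\ref{lem:mgf} below, applied conditionally, yields
\[
\frac1\eta\log\E_{k-1}e^{\eta\ell(W_k+c)^2}\le s(e^\ell-1)+c^2(2e^\ell-2-\ell)\le-s\log(1-\ell)+\frac{c^2\ell}{1-\ell},
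\]
where the last step compares power series term by term. Thus $\exp(\eta(R_t-sL_t))$ is a nonnegative supermartingale started at $1$, and Ville's inequality gives \eqref{eq:exact}. \hfill$\blacksquare$

\subsection{Heavy Tails: Proof of Theorem~\ref{thm:main}}

We work in the setting of Remark~\ref{rem:general}. The theorem is the case $\Delta_k=W_kX_k$, $\Sigma_k=X_kX_k^\T$. By rescaling we may take $\sigma=1$. Multiplying $\Delta_k$ and $\Sigma_k$ by the predictable indicator $\one\{k\le\tau\}$, we may also take $\tau=\infty$. Let $u=\log(1/\delta)$ and
\[
z_k=\|\Delta_k\|_{A_k^{-1}},\qquad \xi_k=\Delta_k^\T A_k^{-1}S_{k-1},\qquad v_k=S_{k-1}^\T A_k^{-1}\Sigma_kA_k^{-1}S_{k-1}.
\]
Then $\E_{k-1}\xi_k=0$, $\E_{k-1}\xi_k^2\le v_k$ and $|\xi_k|\le z_k\sqrt{R_{k-1}}$. The identity
\[
A_{k-1}^{-1}-A_k^{-1}=A_k^{-1}\big(\Sigma_k+\Sigma_kA_{k-1}^{-1}\Sigma_k\big)A_k^{-1}
\]
shows that $S_{k-1}^\T A_k^{-1}S_{k-1}\le R_{k-1}-v_k$. Expanding $R_k$ and summing over $k$, we get
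\begin{equation}\label{eq:split}
R_t\le2\sum_{k\le t}\Big(\xi_k-\frac{v_k}2\Big)+\sum_{k\le t}z_k^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:trace}
\E_{k-1}z_k^2\le\tr(A_k^{-1}\Sigma_k)\le-\log\det\big(I-A_k^{-1/2}\Sigma_kA_k^{-1/2}\big)=L_k-L_{k-1}.
\end{equation}

Put $r_t=\sqrt{L_t+2u}$ and $\beta_t=r_t+(p+2)x_t$. Both are predictable and nondecreasing. Let $T$ be the first $t\ge1$ with $\sqrt{R_t}>\beta_t$, and let $\Pi=\E\sum_k\min\{1,(z_k/x_k)^p\}$. We must show that $\PP(T<\infty)\le\delta+2\Pi$.

For $k\le T$ we have $\sqrt{R_{k-1}}\le\beta_k$, and so $|\xi_k|\le z_k\beta_k$. Apply Lemma~\ref{lem:linear} to $\xi_k\one\{k\le T\}$ and $v_k\one\{k\le T\}$, with $\kappa_k=(1+p/3)x_k\beta_k$. Outside an event of probability at most $\delta+\Pi$,
\[
\sum_{k\le t}\Big(\xi_k-\frac{v_k}2\Big)<u+\Big(1+\frac p3\Big)x_t\beta_t\qquad\text{for all finite }t\le T.
\]
Next apply Lemma~\ref{lem:quadratic} with $\zeta_k=z_k^2$, $q=p/2$ and $a_k=L_k-L_{k-1}$, as \eqref{eq:trace} permits. Outside an event of probability at most $\Pi$,
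\[
\sum_{k\le t}z_k^2<L_t+\sqrt{2p}\,x_tr_t+\Big(1+\frac p4\Big)x_t^2\qquad\text{for all }t.
\]
Suppose that both displays hold and that $T<\infty$. Then \eqref{eq:split} gives
\[
R_T<r_T^2+\Big[2+\frac{2p}3+\sqrt{2p}\Big]x_Tr_T+\Big[\Big(2+\frac{2p}3\Big)(p+2)+1+\frac p4\Big]x_T^2 .
\]
For $p\ge2$ we have $\sqrt{2p}\le p$ and $1+p/4\le p(p+2)/3$. The two brackets are therefore at most $2(p+2)$ and $(p+2)^2$. Hence $R_T<\beta_T^2$, contradicting the definition of $T$. \hfill$\blacksquare$

\begin{proof}[Proof of Corollary~\ref{cor:moment}]
Leverages are predictable, so $\tau=\inf\{k\ge0:\ell_{k+1}>h\}$ is a stopping time. Let $\gamma=\e^2/(p+2)^2$, define $x_0$ so that $(p+2)x_0$ is the last term of \eqref{eq:cor}, and set $x_t^2=x_0^2+\gamma\sigma^2\sum_{k\le t}\ell_k$. Then
\[
2\sum_{k\le\tau}\frac{\ell_k^{p/2}\E_{k-1}|W_k|^p}{x_k^p}
\le\frac{2(B\sqrt h)^{p-2}}\gamma\sum_{k\ge1}\frac{x_k^2-x_{k-1}^2}{x_k^p}
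\le\frac4{\gamma(p-2)}\Big(\frac{B\sqrt h}{x_0}\Big)^{p-2}=\delta,
\]
where we bounded the sum by $\int_{x_0^2}^\infty y^{-p/2}\,\mathrm dy$. Since $(p+2)x_t\le(p+2)x_0+\e\sigma\sqrt{L_t}$, Theorem~\ref{thm:main} gives the claim.
\end{proof}

\subsection{Lower Bounds: Proof of Theorem~\ref{thm:lower}}

\emph{Part (a).} Take $d=1$, $X_k=1$ and $\tau=\Gamma=p$, so that $\ell_k\le1/p$ and $L_p=\log2$. Let the $W_k$ be i.i.d., equal to $5$ with probability $1/26$ and to $-1/5$ otherwise. Then $\sigma=1$. Choose $x_t=520/\sqrt p$ and $\delta=26^{-p}/2$. The quantity \eqref{eq:prob} is at most $\delta+2p\cdot104^{-p}<26^{-p}$. But with probability $26^{-p}$ all of $W_1,\dots,W_p$ equal $5$, and then
\[
\sqrt{R_p}=5\sqrt{p/2}>(2.75+0.75)\sqrt p\ge\sqrt{L_p+2\log(1/\delta)}+\frac p{700}\,x_p .
\]

For the other parts we use that, when $d\ge2$, a design can realize any predictable pair $(\ell_k,m_k)\in(0,1)\times\R$ satisfying \eqref{eq:feasible}. Indeed, take $X_k=\sqrt{\ell_k/(1-\ell_k)}\,A_{k-1}^{1/2}e_k$, where $e_k$ is a unit vector with
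\[
\langle e_k,A_{k-1}^{-1/2}S_{k-1}\rangle=m_k\sqrt{(1-\ell_k)/\ell_k}.
\]
In particular, $m_k=0$ is always available. The fact that adaptive designs can force $R_t$ to grow linearly once $d\ge2$ appears in \citet{chen}.

\emph{Part (b).} Let $w=B(32K^2\delta)^{-1/(p-2)}$ and $\pi=32K^2\delta\sigma^2/w^2$. Let $W_k=\pm w$ with probability $\pi/2$ each, and $W_k=0$ otherwise. Then $\E|W_k|^p=\sigma^2B^{p-2}$, and $\E W_k^2\le\sigma^2$ for small $\delta$. Use $\ell_k=h$, $m_k=0$ and $n=\lfloor w^2/(8K^2\sigma^2)\rfloor$. Since $L_n\le2nh$, we have $K\sigma\sqrt{L_n}\le\frac12\sqrt h\,w$. For small $\delta$ we also have $n\pi\ge2\delta$, so with probability at least $1-e^{-2\delta}\ge\delta$ some $W_k$ with $k\le n$ is nonzero. On that event $R_n=h\sum_{k\le n}W_k^2\ge hw^2$.

\emph{Part (c).} Fix $\ell\in(0,h]$ and $m\in\R$, and let
\[
J(w)=\ell w^2+2(1-\ell)mw-(1-\ell)m^2+a\log(1-\ell).
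\]
We first show, by Cram\'er's change of measure, that $\psi\triangleq\log\E e^{J(W_1)/b}\le0$.

Suppose that $\psi>0$. Under $\mathbf Q$, let the $W_k$ be i.i.d.\ with density $e^{J/b-\psi}$ with respect to their original law. Relative entropy is nonnegative, so $\bar J\triangleq\E_{\mathbf Q}J(W_1)\ge b\psi>0$. For an integer $n_0$, let $U_n=\sum_{k=n_0+1}^{n_0+n}J(W_k)$. By the law of large numbers there is a $C$, independent of $n_0$, such that the events
\[
E_n=\Big\{\min_{0\le i\le n}U_i\ge-C,\ \ |U_n-n\bar J|\le nb\psi/3\Big\}
\]
satisfy $\mathbf Q(E_n)\ge1/2$ for all large $n$. Changing measure back gives $\PP(E_n)\ge\frac12e^{-n\bar J/b+2n\psi/3}$.

Choose $n_0$ with $n_0\ell\sigma^4/B^2\ge C+(1-\ell)m^2/\ell$. Use $\ell_k=\ell$ throughout. Take $m_k=0$ for $k\le n_0$, so that $R_{n_0}\ge n_0\ell\sigma^4/B^2$. Afterwards take $m_k=m$ whenever \eqref{eq:feasible} permits, and $m_k=0$ otherwise. A step with $m_k=m$ has $R_k-R_{k-1}\ge J(W_k)$, so by induction $m_k=m$ for all $n_0<k\le n_0+n$ on $E_n$. On this event, therefore,
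\[
R_{n_0+n}-aL_{n_0+n}\ge n\bar J-nb\psi/3-aL_{n_0}.
\]
The hypothesis now gives $\PP(E_n)\le C'e^{-n\bar J/b+n\psi/3}$ with $C'$ independent of $n$. This contradicts the lower bound for large $n$, so $\psi\le0$.

Now put $m=\mu\ell$ and let $\ell\to0$. Uniformly on the support of $W_1$,
\[
J(w)=\ell(w^2+2\mu w-a)-\ell^2(2\mu w+\mu^2+a/2)+O(\ell^3).
\]
The first-order term of $\E e^{J(W_1)/b}\le1$ gives $a\ge\sigma^2$. If $a=\sigma^2$, the second-order term gives $\Var(W_1^2+2\mu W_1)\le b(\sigma^2+2\mu^2)$. Since $W_1^2=(B-\sigma^2/B)W_1+\sigma^2$, we conclude that
\[
b\ge\sup_{\mu\in\R}\frac{\sigma^2(B-\sigma^2/B+2\mu)^2}{\sigma^2+2\mu^2}=\Big(B-\frac{\sigma^2}B\Big)^2+2\sigma^2=B^2+\frac{\sigma^4}{B^2}.
\]

\emph{Part (d).} Rescale so that $\sigma=1$, and take $m_k=0$ throughout. For $\ell\le1/2$ we have $-\log(1-\ell)\le\ell+\ell^2$. A step with leverage $\ell$ therefore changes $R_t-L_t$ by at least $\ell(W_k^2-1-\ell)$.

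We use deterministic leverages that are constant on consecutive blocks. If block $j$ starts after time $t_j$, then $L_{t_j}$ is deterministic and $R_{t_j}-L_{t_j}\ge-L_{t_j}$. By Lemma~\ref{lem:traffic}, we can choose the leverage of the block, and then its length, so that $R_t-L_t$ exceeds $j$ somewhere in the block with probability at least $1-2^{-j}$. The Borel--Cantelli lemma completes the proof. \hfill$\blacksquare$

\section{Auxiliary Results}\label{sec:aux}

\begin{lemma}\label{lem:mgf}
Let $|W|\le1$, $\E W=0$ and $\E W^2\le s$, where $s\in(0,1]$. Put $\eta=1/(1+s^2)$. For all $c\in\R$ and $\ell\ge0$:
\[
g(\ell)\triangleq\frac1\eta\log\E e^{\eta\ell(W+c)^2}\le(s+2c^2)(e^\ell-1)-c^2\ell .
\]
\end{lemma}

\begin{proof}
By symmetry we may assume $c\ge0$. Let $Z=(W+c)^2$ and $y=g'$. Then $y(\ell)$ is the mean of $Z$ under the law tilted by $e^{\eta\ell Z}$, and $y'(\ell)/\eta$ is its variance. If $Z\in[z_-,z_+]$, it follows that $y'\le\eta(y-z_-)(z_+-y)$. It is enough to show that
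\begin{equation}\label{eq:ode}
(y-z_-)(z_+-y)\le(1+s^2)(y+c^2).
\end{equation}
Indeed, then $(y+c^2)'\le y+c^2$ and $y(0)+c^2\le s+2c^2$. Hence $y(\ell)\le(s+2c^2)e^\ell-c^2$, and we integrate.

If $c\le s$, take $z_-=0$ and $z_+=(c+1)^2$. The left side of \eqref{eq:ode} equals $(1+c^2)y+c^2-(y-c)^2$, so \eqref{eq:ode} holds.

If $c>s$, we first reduce to a two-point law with a quadratic majorant, as in \citet{bennett}. Let $F(x)=e^{\eta\ell x^2}$, and let $H$ be the quadratic that interpolates $w\mapsto F(w+c)$ at the nodes $-s,-s,1$. In terms of divided differences,
\[
F(w+c)-H(w)=F[c-s,\,c-s,\,c+1,\,c+w]\,(w+s)^2(w-1).
\]
Since $F'''$ is nondecreasing, the Hermite--Genocchi formula shows that this divided difference is nondecreasing in each node. For $w\ge-1$ it is thus at least $F[0,0,1,-1]$, which is zero because $F$ is even. Hence $F(w+c)\le H(w)$ on $[-1,1]$. The leading coefficient of $H$ is nonnegative because $F$ is convex. Let $W^*$ be centered with values $-s$ and $1$, so that its variance is $s$. Then
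\[
\E F(W+c)\le\E H(W)\le\E H(W^*)=\E F(W^*+c).
\]
We may therefore assume $W=W^*$, and take $z_-=(c-s)^2$ and $z_+=(c+1)^2$. Now \eqref{eq:ode} follows from the identity
\[
(1+s^2)(y+c^2)-(y-z_-)(z_+-y)=\big(y-c^2-c(1-s)\big)^2+\big(c(1-s)-s\big)^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:traffic}
Let the $W_k$ be i.i.d.\ with $\E W_1^2=1$ and $\E W_1^4=\infty$. Let $M_\ell=\sup_{n\ge0}\sum_{k\le n}(W_k^2-1-\ell)$. Then $\ell M_\ell\to\infty$ in probability as $\ell\downarrow0$.
\end{lemma}

\begin{proof}
We adapt the heavy-traffic computation of \citet{kingman}. Let $\ell\le1/2$ and $M=M_\ell$, which is finite almost surely. Let $Y=W^2-1-\ell$, where $W$ is an independent copy of $W_1$. Then $M'=(M+Y)^+$ has the same law as $M$. Write $M'=M+Y+N$ with $N=(M+Y)^-\in[0,2]$.

The variables $\min\{M',K\}-\min\{M,K\}$ have mean zero and are dominated by $|Y|$. Letting $K\to\infty$ gives $\E N=-\E Y=\ell$. Moreover, $e^{-\ell(M+Y)}-e^{-\ell M'}=e^{\ell N}-1\le2\ell N$. Taking expectations,
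\[
\E e^{-\ell M}\cdot\frac{\E e^{-\ell Y}-1}{\ell^2}\le2 .
\]
As $\E Y<0$, the second factor is at least $\ell^{-2}\E[e^{-\ell Y}-1+\ell Y]$. By Fatou's lemma its lower limit is at least $\frac12\E(W^2-1)^2=\infty$. Hence $\E e^{-\ell M}\to0$.
\end{proof}

\begin{lemma}\label{lem:ville}
Let $(\Phi_k)_{k\ge0}$ be nonnegative and adapted, with $\Phi_0$ constant. Suppose there are events $G_k$ and random variables $\pi_k\ge0$ such that $\E_{k-1}[\Phi_k\one_{G_k}]\le\Phi_{k-1}$, and $\Phi_k\le\pi_k$ outside $G_k$. Then
\[
\PP(\exists k:\Phi_k\ge1)\le\Phi_0+\E\sum_{k\ge1}\min\{1,\pi_k\}.
\]
\end{lemma}

\begin{proof}
Let $\Psi_k=\min\{1,\Phi_k\}$. Since $\E_{k-1}[\Psi_k\one_{G_k}]$ is at most both $1$ and $\Phi_{k-1}$, we have $\E_{k-1}\Psi_k\le\Psi_{k-1}+\E_{k-1}\min\{1,\pi_k\}$. If $T$ is the first time that $\Phi_k\ge1$, optional stopping gives
\[
\PP(T\le n)\le\E\Psi_{T\wedge n}\le\Phi_0+\E\sum_{k\le n}\min\{1,\pi_k\}.
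\]
Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
For $\kappa>0$ and $y\in\R$, let $\phi_\kappa(y)$ be the unique positive solution $\phi$ of
\[
p\log\phi+\kappa\phi=y-u .
\]
It increases in $y$ and decreases in $\kappa$. It satisfies $\phi_\kappa(y)^p\le e^{y-u}$, and $\phi_\kappa(y)\ge1$ exactly when $y\ge u+\kappa$. Differentiating in $y$,
\[
\phi_\kappa'=\frac{\phi_\kappa}{p+\kappa\phi_\kappa}\le\frac1\kappa,\qquad(p\log\phi_\kappa)'=\frac p{p+\kappa\phi_\kappa}.
\]
In particular, $p\log\phi_\kappa$ is concave.

Put $Y_t=\sum_{k\le t}(\xi_k-v_k/2)$, $\Phi_0=e^{-u}$ and $\Phi_k=\phi_{\kappa_k}(Y_k)^p$. The event in the lemma is $\{\exists k:\Phi_k\ge1\}$. Fix $k$ and define
\[
\phi=\phi_{\kappa_k}(Y_{k-1}),\qquad\lambda=\frac p{p+\kappa_k\phi}\in(0,1),\qquad G_k=\Big\{\xi_k\le\frac{3\kappa_k\phi}p\Big\}.
\]
Both $\phi$ and $\lambda$ are $\mathcal F_{k-1}$-measurable, and $\phi^p\le\Phi_{k-1}$.

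On $G_k$ we have $\lambda\xi_k\le3(1-\lambda)$. Recall that $e^x\le1+x+\frac{x^2}{2(1-\theta/3)}$ whenever $x\le\theta$ and $\theta\in[0,3)$. With $\theta=3(1-\lambda)$, this gives
\[
e^{\lambda\xi_k}\one_{G_k}\le1+\lambda\xi_k+\tfrac12\lambda\xi_k^2 .
\]
The same bound holds outside $G_k$, because its right side is always at least $1-\lambda/2$. By concavity, $\Phi_k\le\phi^pe^{\lambda(\xi_k-v_k/2)}$. Therefore
\[
\E_{k-1}[\Phi_k\one_{G_k}]\le\phi^pe^{-\lambda v_k/2}(1+\lambda v_k/2)\le\Phi_{k-1}.
\]
Outside $G_k$ we have $\xi_k>0$ and $\phi<p\xi_k/(3\kappa_k)$, so
\[
\Phi_k^{1/p}\le\phi+\frac{\xi_k}{\kappa_k}\le\Big(1+\frac p3\Big)\frac{\xi_k^+}{\kappa_k}.
\]
Lemma~\ref{lem:ville} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quadratic}]
Let $\e_k=\frac12x_k\sqrt{q/\Lambda_k}$, with $\e_k=1$ if $\Lambda_k=0$. Define $\Phi_0=0$ and
\[
\kappa_t=\Big(1+\frac q2\Big)x_t^2+x_t\sqrt{q\Lambda_t},\qquad
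Y_t=\sum_{k\le t}\big(\zeta_k-(1+\e_k)a_k\big),\qquad
\Phi_t=\Big(\frac{Y_t^+}{\kappa_t}\Big)^q .
\]
Since $a_k\le2\sqrt{\Lambda_k}\,(\sqrt{\Lambda_k}-\sqrt{\Lambda_{k-1}})$, we have $\sum_{k\le t}\e_ka_k\le x_t\sqrt{q\Lambda_t}$. The event in the lemma therefore implies that $\Phi_t\ge1$ for some $t$.

Fix $k$. Put $y=Y_{k-1}$, $\theta=2\e_k/(1+\e_k)<2$ and $G_k=\{y>0,\ q\zeta_k\le\theta y\}$. For $0\le x\le\theta$ we have $e^x\le1+x/(1-\theta/2)=1+(1+\e_k)x$. If $y>0$, then $(Y_k^+)^q\le y^qe^{\lambda(Y_k-y)}$ with $\lambda=q/y$. As $\kappa_k$ is nondecreasing, on $\{y>0\}$ we get
\[
\E_{k-1}[\Phi_k\one_{G_k}]\le\Big(\frac y{\kappa_k}\Big)^qe^{-\lambda(1+\e_k)a_k}\big(1+\lambda(1+\e_k)a_k\big)\le\Phi_{k-1}.
\]
On $\{y\le0\}$ the left side is zero.

Outside $G_k$ there are two cases. If $y\le0$, then $Y_k^+\le\zeta_k\le\kappa_k\zeta_k/x_k^2$. If $0<y<q\zeta_k/\theta$, then $\Lambda_k>0$ almost surely, and
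\[
Y_k^+\le\Big(1+\frac q\theta\Big)\zeta_k=\Big(1+\frac q2+\frac q{2\e_k}\Big)\zeta_k=\frac{\kappa_k\zeta_k}{x_k^2}.
\]
In both cases $\Phi_k\le(\zeta_k/x_k^2)^q$, and Lemma~\ref{lem:ville} applies.
\end{proof}

\end{document}
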